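\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LS}{\mathrm{LS}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem*{thm}{Theorem}
\newtheorem*{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}
\title{LS-SVR as a proper Bayesian RBF network:\\ exact modes and optimal posterior means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least Squares Support Vector Regression (LS-SVR) is known to be a limit of Bayesian Radial Basis Function (RBF) networks as the prior precision $\epsilon$ of the bias vanishes, with a gap of order $\epsilon$. We construct proper priors, independent of the responses, whose maximum a posteriori (MAP) estimate equals LS-SVR with no limit taken. We then determine how close the posterior mean can be, over all priors under which the average network output has second moment at most $1/\epsilon$. For $N$ observations with noise variance $\sigma^2$ and mean response in $[-R,R]$, the smallest possible gap is $\big((e+o(1))R^2\epsilon/12\big)^{3N/(4\sigma^2\epsilon)}$. When $R$ grows, we find the exact exponent below the threshold $\sqrt{3/\epsilon}$, and above it we find the exact constant of a gap of order $\sqrt\epsilon$. All these rates are attained by networks whose MAP estimate is exactly LS-SVR.
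\end{abstract}

\section{Introduction}

Regularized kernel methods have had a Bayesian reading since the work of Kimeldorf and Wahba \cite{kw}. For a finite network with kernel matrix $\Omega$, a Gaussian prior on the weights with covariance proportional to $\Omega^{-1}$ gives kernel ridge regression as both posterior mean and mode. This choice is known as Silverman's $g$-prior \cite{silverman,zdj} or as the subset of regressors model \cite{qr}. Lee et al.\ \cite{lee} give a recent account at the level of the whole posterior.

Least Squares Support Vector Regression (LS-SVR) \cite{suykens} adds an unpenalized bias. The usual Bayesian treatment gives such a term an improper flat prior \cite{wahba,gestel}. Replacing it by a Gaussian prior of precision $\epsilon$ yields a probability model, at the price of a gap of order $\epsilon$.

The work closest to ours is by Mesquita, Freitas, Gomes and Mattos \cite{source}. They define a Bayesian Radial Basis Function (RBF) network, the $\epsilon$-LS-SVR, and prove that its maximum a posteriori (MAP) estimate, which is also its posterior mean, tends to the LS-SVR parameters as $\epsilon\to0$. Their gap is again of order $\epsilon$. Moreover, their prior depends on the responses and is not a probability distribution for small $\epsilon$ (see Section~\ref{sec:rbf}).

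Several other lines of work are related. Exactly linear Bayes estimators characterize Gaussian priors \cite{dy,barnes}, and one penalized estimator can have different Bayesian interpretations \cite{gribonval}. Bioche and Druilhet \cite{bd} study the convergence of proper priors to improper ones. A Laplace prior is known to keep the posterior mean within a bounded distance of a normal observation \cite{ps}. Ma, Wu and Yang \cite{mwy} determine, up to constants, the number of atoms needed to approximate a Gaussian mixture. We know of no earlier determination of the best uniform accuracy with which a prior of given second moment can reproduce a flat-prior posterior mean, even for a single normal observation.

In this paper we improve the theorem of \cite{source} as far as the model allows, for both estimators. For the MAP estimate we remove the gap with a proper prior, and we characterize all densities that do so. For the posterior mean, which is the harder case, we prove matching upper and lower bounds over all priors. Table~\ref{tab:summary} compares the results. We first recall the two models, then prove the theorem, and close with its limitations and some examples.

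\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\hline
Prior & Proper & Free of $\bm y$ & MAP gap & Posterior mean gap\\
\hline
$\epsilon$-LS-SVR \cite{source} & no & no & $\Theta(\epsilon)$ & $\Theta(\epsilon)$\\
$g$-prior, flat bias & no & yes & $0$ & $0$\\
$g$-prior, Gaussian bias & yes & yes & $\Theta(\epsilon)$ & $\Theta(\epsilon)$\\
This work & yes & yes & $0$ & $\epsilon^{(3+o(1))N/(4\sigma^2\epsilon)}$\\
\hline
\end{tabular}
\caption{Gaps to LS-SVR as $\epsilon\to0$. The $\Theta(\epsilon)$ entries refer to a fixed dataset with nonzero LS-SVR bias. The last entry is uniform over responses with bounded mean, and is optimal.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

\subsection{LS-SVR in brief}

Fix distinct inputs $\bm x_1,\dots,\bm x_N\in\R^D$ and the kernel $k(\bm x,\bm x')=\exp\{-c^2\|\bm x-\bm x'\|^2\}$, $c>0$. The matrix $\Omega=(k(\bm x_i,\bm x_j))$ is positive definite. Both models use predictors
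\[
f(\bm x)=b+\sum_{i=1}^N\alpha_ik(\bm x,\bm x_i),\qquad \bm\theta=(b,\bm\alpha)\in\R^{N+1}.
\]
Given responses $\bm y\in\R^N$ and $\gamma>0$, the LS-SVR parameters $\bm\theta_\LS=(b_\LS,\bm\alpha_\LS)$ solve
\begin{equation}\label{eq:ls}
\one^\top\bm\alpha=0,\qquad b\one+(\Omega+\gamma^{-1}I)\bm\alpha=\bm y .
\end{equation}
We write $f_\LS$ for the resulting predictor and $\bar y=\one^\top\bm y/N$.

Put $\bm q=\Omega^{-1}\one/(\one^\top\Omega^{-1}\one)$. We use the linear coordinates
\[
u=b+\frac{\one^\top\Omega\bm\alpha}{N},\qquad t=\one^\top\bm\alpha,\qquad \bm\beta=\bm\alpha-t\bm q\in\one^\perp .
\]
We call $u$ the \emph{level}. It is the average of the $f(\bm x_i)$, or equivalently the bias after the hidden units have been centered. Let $H$ be the orthogonal projection onto $\one^\perp$, and let $B$ be the restriction of $H\Omega$ to $\one^\perp$, which is symmetric and positive definite. Since $\Omega\bm q$ is a multiple of $\one$,
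\begin{equation}\label{eq:fit}
b\one+\Omega\bm\alpha=u\one+B\bm\beta .
\end{equation}
Thus \eqref{eq:ls} reads $t=0$, $u=\bar y$ and $(B+\gamma^{-1}I)\bm\beta=H\bm y$.

\subsection{Bayesian RBF networks in brief}\label{sec:rbf}

A Bayesian RBF network consists of a prior on $\bm\theta$ and the likelihood
\[
p(\bm y\mid\bm\theta)=\mathcal N(\bm y\mid b\one+\Omega\bm\alpha,\ \sigma^2I).
\]
Posteriors are defined for every $\bm y$ by Bayes' formula. Throughout,
\[
v=\sigma^2/N,\qquad p_0(\bm\beta)=\exp\{-\bm\beta^\top\Omega\bm\beta/(2\gamma\sigma^2)\}.
\]
With $M=\sigma^{-2}B(B+\gamma^{-1}I)$, Eq.~\eqref{eq:fit} and completion of the square give, as functions of $\bm\theta$,
\begin{equation}\label{eq:square}
p_0(\bm\beta)\,p(\bm y\mid\bm\theta)\propto\exp\Big\{-\frac{(u-\bar y)^2}{2v}-\frac12(\bm\beta-\bm\alpha_\LS)^\top M(\bm\beta-\bm\alpha_\LS)\Big\}.
\end{equation}

The $\epsilon$-LS-SVR of \cite{source} takes $\sigma^2=1$, a prior mean that is linear in $\bm y$, and the prior precision
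\[
\begin{bmatrix}\epsilon&\gamma^{-1}\one^\top\\ \gamma^{-1}\one&M_0\end{bmatrix},\qquad M_0=\one\one^\top+2\gamma^{-1}\Omega+\gamma^{-2}I .
\]
By the Schur complement criterion, this matrix is positive definite only for $\epsilon>\gamma^{-2}\one^\top M_0^{-1}\one>0$. The limit in \cite{source} is algebraically correct, but it is not a limit of proper priors.

\section{Main result}

The likelihood does not depend on $t$. We use this free direction to make the prior integrable without moving the posterior mode.

\begin{definition}[Bayesian $\rho$-LS-SVR]
A \emph{profile} is a bounded continuous function $\rho:\R\to(0,\infty)$ with $\int(1+u^2)\rho(u)\,du<\infty$. The Bayesian $\rho$-LS-SVR is the RBF network whose prior $\Pi_\rho$ has density proportional to
\[
\exp\Big\{-\frac{\bm\beta^\top\Omega\bm\beta}{2\gamma\sigma^2}-\frac{t^2}{2\rho(u)^2}\Big\}.
\]
\end{definition}

Integrating out $t$ shows that $\Pi_\rho$ is proper. Under it, $u$ has density proportional to $\rho$, the vector $\bm\beta$ is Gaussian and independent of $u$, and $t\mid u,\bm\beta\sim\mathcal N(0,\rho(u)^2)$.

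\begin{definition}[Optimal gap]
Let $\mathcal P_\epsilon$ be the set of all probability measures $\Pi$ on $\R^{N+1}$, not depending on $\bm y$, with $\E_\Pi\|\bm\theta\|<\infty$ and $\E_\Pi u^2\le1/\epsilon$. For $0<R\le\infty$, set
\[
\Delta(\Pi,R)=\sup_{\bm y:\,|\bar y|\le R}\ \sup_{\bm x\in\R^D}\big|\E_\Pi[f(\bm x)\mid\bm y]-f_\LS(\bm x)\big|,
\qquad
\Delta^\star(\epsilon,R)=\inf_{\Pi\in\mathcal P_\epsilon}\Delta(\Pi,R).
\]
\end{definition}

Section~\ref{sec:disc} shows that one may constrain the bias instead of the level.

\subsection{Exact modes and reduction to one dimension}

\begin{lemma}\label{lem:map}
Let $p:\R^{N+1}\to[0,\infty)$. Then $\bm\theta_\LS$ is the unique maximizer of $p(\bm\theta)p(\bm y\mid\bm\theta)$ for every $\bm y$ if and only if there is $c_0>0$ such that $p=c_0p_0(\bm\beta)$ where $t=0$, and $p<c_0p_0(\bm\beta)$ where $t\ne0$. In particular, this holds for every $\rho$-LS-SVR.
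\end{lemma}

\begin{proof}
Write $\omega=(u,\bm\beta)$ and $p=r(\omega,t)p_0(\bm\beta)$. By \eqref{eq:square}, the function to be maximized is proportional to $r(\omega,t)e^{-|\omega-\omega_{\bm y}|^2/2}$ for a fixed Euclidean norm $|\cdot|$. Here $\omega_{\bm y}=(\bar y,\bm\alpha_\LS)$ takes every value in $\R\times\one^\perp$, and $\bm\theta_\LS$ has coordinates $(\omega_{\bm y},0)$. Sufficiency is now clear.

Conversely, unique maximality gives $r(\omega,0)>r(\omega,t)\ge0$ for $t\neq0$, and $r(\omega,0)\ge r(\omega',0)e^{-|\omega-\omega'|^2/2}$ for all $\omega,\omega'$. Hence $|\log r(\omega,0)-\log r(\omega',0)|\le|\omega-\omega'|^2/2$, so $r(\cdot,0)$ is constant.
\end{proof}

Let $\varphi$ be the standard normal density. For a nonzero finite measure $\nu$ on $\R$, or a profile, write $m_\nu=\nu*\varphi$. If a parameter with prior $\nu$ is observed as $\xi$ under standard normal noise, differentiation under the integral shows that its posterior mean is $\xi+m_\nu'(\xi)/m_\nu(\xi)$. This is Tweedie's formula \cite{efron}. Define
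\[
d(\nu,R)=\sup_{|\xi|\le R}\Big|\frac{m_\nu'(\xi)}{m_\nu(\xi)}\Big| .
\]
We call $\nu$ \emph{$L$-feasible} if, after normalization, its second moment is at most $L^2/3$, which is that of the uniform law on $[-L,L]$. Let $g(L,R)$ be the infimum of $d(\nu,R)$ over $L$-feasible $\nu$.

\begin{lemma}\label{lem:red}
(a) Under $\Pi_\rho$ we have $\E[\bm\alpha\mid\bm y]=\bm\alpha_\LS$ for all $\bm y$. Moreover, $\Delta(\Pi_\rho,R)=\sqrt v\,d(\nu,R/\sqrt v)$, where $\nu$ is the prior law of $u/\sqrt v$.

(b) Every $\Pi\in\mathcal P_\epsilon$ satisfies $\Delta(\Pi,R)\ge\sqrt v\,g\big(\sqrt{3/(v\epsilon)},R/\sqrt v\big)$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:square}, the posterior means of $\bm\beta$ and $t$ are $\bm\alpha_\LS$ and $0$, and the posterior density of $u$ is proportional to $\rho(u)e^{-(u-\bar y)^2/(2v)}$. Therefore $\E[\bm\alpha\mid\bm y]=\bm\alpha_\LS$, and for every $\bm x$
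\[
\E[f(\bm x)\mid\bm y]-f_\LS(\bm x)=\E[b\mid\bm y]-b_\LS=\E[u\mid\bm y]-\bar y .
\]
Rescale by $\sqrt v$ and apply Tweedie's formula.

(b) Since $\E\,\E[u^2\mid H\bm y]\le1/\epsilon$, there is $\bm y_0\in\one^\perp$ for which the law of $u$ given $H\bm y=\bm y_0$ has second moment at most $1/\epsilon$. Take $\bm y=\bar y\one+\bm y_0$ with $|\bar y|\le R$. By \eqref{eq:fit}, the posterior of $u$ is this law reweighted by $e^{-(u-\bar y)^2/(2v)}$. The average of $\E[f(\bm x_i)\mid\bm y]-f_\LS(\bm x_i)$ over $i$ equals $\E[u\mid\bm y]-\bar y$, so Tweedie's formula gives the claim.
\end{proof}

\subsection{An extremal function}

The rate of decay of $g$ is described by three series. Here and below, sums over $n$ and $l$ run over the positive odd integers. For $h>0$, let
\[
P(h)=\sum_n\frac1{\sinh^2nh},\qquad Q(h)=\sum_n\frac{\cosh nh}{\sinh^2nh},\qquad S(h)=\sum_n\frac{2nh\coth nh-1}{4\sinh^2nh}.
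\]
As $h\to0$ we have $P\ge\sinh^{-2}h$, $Q-P=\sum_n(1+\cosh nh)^{-1}=O(1/h)$ and $S=O(h^{-2})$. Hence $P/Q\to1$ and $S/Q^2\to0$. As $h\to\infty$ the terms $n=1$ dominate, and
\begin{equation}\label{eq:largeh}
P/Q=(2+o(1))e^{-h},\qquad S/Q^2=(2h-1)/4+o(1).
\end{equation}
So $P/Q$ maps $(0,\infty)$ onto $(0,1)$. We define the \emph{rate function} $J$ by
\begin{equation}\label{eq:J}
J\Big(\frac{P(h)}{Q(h)}\Big)=\frac{S(h)}{Q(h)^2}\quad(h>0),\qquad J(s)=0\quad(1\le s\le\infty).
\end{equation}
Lemma~\ref{lem:J} shows that this is unambiguous. We write complex numbers as $z=\xi+i\eta$.

The use of an extremal subharmonic function to bound entire functions is classical in weighted approximation \cite{st}. The next lemma computes the one that our problem requires.

\begin{lemma}\label{lem:U}
Let $0<R<L$, let $h$ satisfy $P(h)/Q(h)=R/L$, and put $T=L^2S(h)/Q(h)^2$. There is a continuous subharmonic function $U$ on $\C$ such that:
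\begin{enumerate}
\item[(a)] $U\le\eta^2/2$ everywhere, with equality for $|z|\ge L$;
\item[(b)] $U=-T$ on $[-R,R]$, and $U(\xi)\le-(L-|\xi|)^2/2$ for $R\le|\xi|\le L$;
\item[(c)] if $V$ is subharmonic on $\C$, $V\le\eta^2/2$ everywhere and $V\le-T$ on $[-R,R]$, then $V\le U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A=L/Q(h)$ and consider the meromorphic functions
\[
Z(w)=A\sum_{j\in\mathbb Z}\frac{j}{\sinh(w+2jh)},\qquad F(w)=\frac A2\sum_{j\in\mathbb Z}\frac1{\sinh(w+2jh)},\qquad G=Z+F.
\]
They are real on the real axis and change sign under $w\mapsto w+i\pi$, and $F$ is odd. Write $w=a+i\vartheta$. The expansion $1/\sinh\zeta=2\sum_ne^{-n\zeta}$ for $\re\zeta>0$ gives
\begin{equation}\label{eq:series}
\begin{gathered}
Z=A\sum_n\frac{\cosh nw}{\sinh^2nh}\qquad(|a|<2h),\\
F=A\sum_n\frac{\sinh n(h-w)}{\sinh nh},\qquad G=A\sum_n\frac{\cosh nh\,\cosh n(h-w)}{\sinh^2nh}\qquad(0<a<2h).
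\end{gathered}
\end{equation}

\emph{Step 1: a conformal map.} For real $x\neq0$,
\[
\re\frac1{\sinh(x+i\vartheta)}=\frac{\sinh x\cos\vartheta}{\cosh^2x-\cos^2\vartheta},
\]
and on $(0,\pi)$ the $\vartheta$-derivative of this expression has the sign of $-x$. In the sums over $j$ for $Z$ and $G$, each nonzero coefficient, $j$ or $j+\frac12$, has the sign of $a+2jh$ in the ranges below. Since $\partial_\vartheta\re Z=-\im Z'$, and likewise for $G$, we get for $0<\vartheta<\pi$
\begin{equation}\label{eq:mono}
\im Z'>0\quad(0\le a\le h),\qquad \im G'>0\quad(0<a\le h).
\end{equation}

Consider the rectangle $0\le a\le h$, $0\le\vartheta\le\pi$. A difference quotient of $Z$ is the average of $Z'$ along a segment. It is therefore nonzero unless both endpoints lie on the same horizontal side (the Noshiro--Warschawski argument). On those sides $Z$ is strictly monotone by \eqref{eq:series}. Thus $Z$ is injective on the rectangle.

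The bottom, left and top sides are mapped to $[R,L]$, $[-R,R]$ and $[-L,-R]$. By \eqref{eq:mono}, $\re Z$ decreases with $\vartheta$ and $\im Z$ increases with $a$. So the right side is mapped to a graph $\Gamma$ over $[-L,L]$, which lies above the real axis except at its endpoints. The image of the rectangle is the closed region $K^+$ between $[-L,L]$ and $\Gamma$. By \eqref{eq:series}, $K^+\subset\{|z|\le L\}$.

\emph{Step 2: definition of $U$ and proof of (a).} The poles of $F$ in the rectangle are simple and lie at $0$ and $i\pi$, where $Z'$ vanishes. So $FZ'$ is holomorphic near the rectangle, and we define $U$ on $K^+$ by
\[
U(Z(w))=\re\int_h^wFZ'\,dw .
\]
Then $U_\xi-iU_\eta=F(w)$. On the right side $F$ is imaginary and $G$ is real, so $F=-i\eta$ on $\Gamma$. As $U(L)=0$, the functions $U$ and $\eta^2/2$ have the same values and gradients on $\Gamma$. Extend $U$ by $\eta^2/2$ to the rest of the closed upper half-plane, and then by $U(\bar z)=U(z)$.

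In the open upper half-plane $U$ is $C^1$, and its Laplacian is $0$ below the smooth arc $\Gamma$ and $1$ elsewhere. So it is subharmonic there. Inside $K^+$ we have $U_\eta-\eta=-\im G>0$, because $\im G$ increases with $a$ and vanishes at $a=h$. Integrating vertically up to $\Gamma$ proves (a).

It also follows that $U$ is nondecreasing in $|\eta|$. For $\delta>0$, the function $U(\xi+i(|\eta|+\delta))$ equals $\max_\pm U(\xi+i(\delta\pm\eta))$ near the real axis, and so it is subharmonic on $\C$. Letting $\delta\to0$ shows that $U$ is subharmonic on $\C$.

\emph{Step 3: proof of (b).} On the bottom side, \eqref{eq:series} gives $G\ge L$. Hence $U'(\xi)=G-\xi\ge L-\xi$ on $(R,L]$, and $U(\xi)\le-(L-\xi)^2/2$ on $[R,L]$. The top side is symmetric. On the left side $F$ is imaginary and $Z$ is real, so $U$ is constant on $[-R,R]$, with value $-\int_0^hFZ'\,dw$.

To compute this integral, multiply the series for $F$ and $Z'$, whose terms are nonnegative on $(0,h)$, and use
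\[
\int_0^h\sinh n(h-w)\,\sinh lw\,dw=
\begin{cases}\dfrac{n\sinh lh-l\sinh nh}{l^2-n^2},&n\ne l,\\[2mm] \dfrac{lh\cosh lh-\sinh lh}{2l},&n=l.\end{cases}
\]
We find that $A^{-2}\int_0^hFZ'\,dw$ equals
\[
\sum_{n\ne l}\frac{nl}{(l^2-n^2)\sinh nh\sinh lh}+\sum_l\frac{l^2}{\sinh^2lh}\sum_{n\ne l}\frac1{n^2-l^2}+\sum_l\frac{lh\coth lh-1}{2\sinh^2lh}.
\]
All sums converge absolutely. The first vanishes by antisymmetry, and $\sum_{n\ne l}(n^2-l^2)^{-1}=1/(4l^2)$ by telescoping. The total is $S(h)$, and $A^2S(h)=T$.

\emph{Step 4: proof of (c).} Let $K$ be the union of $K^+$ and its mirror image. Since $F$ is real on the horizontal sides, $U_\eta=0$ on the real intervals $R<|\xi|<L$. By reflection, $U$ is harmonic on the bounded open set $\operatorname{int}K\setminus[-R,R]$. Outside this set, $V\le U$ by hypothesis. The maximum principle gives the same inequality inside.
\end{proof}

\begin{lemma}\label{lem:J}
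The function $J$ is well defined and continuous on $(0,\infty)$, and positive on $(0,1)$. As $s\to0$,
\begin{equation}\label{eq:Jsmall}
J(s)=\frac14\log\frac4{es^2}+o(1).
\end{equation}
If $R_0>0$ is fixed, $L\to\infty$ and $L'=L+O(\sqrt L)$, then uniformly in $R\in[R_0,\infty]$,
\begin{equation}\label{eq:stable}
J(R/L)=O(\log L),\qquad L'^2J(R/L')=L^2J(R/L)+o(L^2).
\end{equation}
\end{lemma}

\begin{proof}
Given $h_1,h_2>0$, apply Lemma~\ref{lem:U} with $R=1$, $L_i=Q(h_i)/P(h_i)$ and $T_i=S(h_i)/P(h_i)^2$, obtaining $U_1$ and $U_2$. Suppose $T_1<T_2$. For $\lambda>1$ close to $1$, continuity gives $\lambda^{-2}U_2(\lambda\xi)\le-T_1$ on $[-1,1]$. Part (c) then yields $\lambda^{-2}U_2(\lambda z)\le U_1(z)$. Since $U_2(L_2)=0$ and $U_1<0$ on $(-L_1,L_1)$, we get $L_2\ge\lambda L_1>L_1$.

Thus $S/P^2$ is a single-valued nonincreasing function of $s=P/Q$. Its range is a continuous image of $(0,\infty)$, hence an interval, so this monotone function is continuous. Multiplying it by $s^2$ gives $J$ on $(0,1)$, and $J>0$ there because $S>0$. The limits $s\to0$ and $s\to1$ force $h\to\infty$ and $h\to0$, respectively. This gives \eqref{eq:Jsmall}, by \eqref{eq:largeh}, and continuity at $1$.

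Consequently $J(s)-\frac12\log^+(1/s)$ is bounded, uniformly continuous, and zero for $s\ge1$. So $J(R/L)=O(\log L)$ and $J(R/L')-J(R/L)=o(1)$, uniformly in $R\geq R_0$. Since $L'^2-L^2=O(L^{3/2})$, we obtain \eqref{eq:stable}.
\end{proof}

\subsection{Matching bounds for the posterior mean}

In the next two lemmas $R_0>0$ is fixed, $L\to\infty$, and all error terms are uniform in $R\in[R_0,\infty]$. The lower bound rests on the following observation. If $m_\nu$ is too flat on $[-R,R]$, then it stays flat beyond $[-L,L]$, and its second moment is too large.

\begin{lemma}\label{lem:lower}
$\log g(L,R)\ge-L^2J(R/L)-o(L^2)$.
\end{lemma}

\begin{proof}
Since $g$ is nondecreasing in $R$ and $J=0$ on $[1,\infty]$, we may assume $R\le L$. Put $\ell=L+1$, $L_1=\ell+\sqrt L$ and $T=L_1^2J(R/L_1)$. Suppose that an $L$-feasible probability measure $\nu$ has $d(\nu,R)\le e^{-T}/R$.

The function $m=m_\nu$ is entire, and $|\varphi(z-u)|=e^{\eta^2/2}\varphi(\xi-u)$. Hence
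\[
|m(z)-m(0)|\le2(2\pi)^{-1/2}e^{\eta^2/2}\le e^{\eta^2/2}.
\]
On $[-R,R]$ we have $|m'|\le d(\nu,R)$, and so $|m-m(0)|\le e^{-T}$. Apply Lemma~\ref{lem:U} for the pair $(R,L_1)$ to $V=\log|m-m(0)|$. Parts (b) and (c) give $|m-m(0)|\le e^{-L/2}$ on $[-\ell,\ell]$.

The function $\xi^2-\ell^2/3$ is positive outside $[-\ell,\ell]$ and integrates to zero over that interval. The density $m$ has second moment at most $L^2/3+1$. Therefore
\begin{align*}
\frac{L^2}3+1-\frac{\ell^2}3&\ge\int_\R\Big(\xi^2-\frac{\ell^2}3\Big)m(\xi)\,d\xi\\
&\ge\int_{-\ell}^\ell\Big(\xi^2-\frac{\ell^2}3\Big)\big(m(\xi)-m(0)\big)\,d\xi\ge-2\ell^3e^{-L/2}.
\end{align*}
The left side equals $2(1-L)/3$, which is a contradiction for large $L$. So $g(L,R)\ge e^{-T}/L$, and \eqref{eq:stable} completes the proof.
\end{proof}

For the upper bound we use H\"ormander's estimate in one variable \cite[Theorem 4.4.2]{hormander}. If $\psi$ is subharmonic on $\C$ and $\int_\C|X|^2e^{-\psi}<\infty$, then $\bar\partial W=X$ has a distributional solution with
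\begin{equation}\label{eq:horm}
\int_\C|W|^2e^{-\psi}(1+|z|^2)^{-2}\le\int_\C|X|^2e^{-\psi}.
\end{equation}
Cutting off a holomorphic function and repairing it by \eqref{eq:horm} is a standard technique. Here the repair must also correspond to a perturbation of the prior that preserves positivity and the second moment bound.

\begin{lemma}\label{lem:upper}
For all large $L$ and every $R\in[R_0,\infty]$, there is an $L$-feasible profile $\rho\le2$ with $\log d(\rho,R)\le-L^2J(R/L)+o(L^2)$.
\end{lemma}

\begin{proof}
Put $\ell=L-\sqrt L$ and $L_0=\ell-\sqrt L-2$. If $R\ge L_0$, then $L^2J(R/L)=o(L^2)$ by \eqref{eq:stable}. In that case take $\rho(u)=e^{-\sqrt6|u|/L}$, which is $L$-feasible and has $d(\rho,R)\le\sqrt6/L\le1$.

Assume now that $R<L_0$. Let $U$ and $T=L_0^2J(R/L_0)$ be given by Lemma~\ref{lem:U} for the pair $(R,L_0)$. The letter $C$ denotes absolute constants.

\emph{Step 1: a nearly uniform profile.} Let
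\[
\rho_0(u)=\big(1+(|u|-\ell)_+\big)^{-4},\qquad \mathcal E_0=1-\rho_0*\varphi=(1-\rho_0)*\varphi .
\]
The function $\mathcal E_0$ is entire. Since $1-\rho_0$ takes values in $[0,1]$ and vanishes on $[-\ell,\ell]$, the Gaussian tail bound gives
\begin{equation}\label{eq:E0}
|\mathcal E_0(z)|\le e^{\eta^2/2-L/2}\qquad(|z|\le L_0+2).
\end{equation}

\emph{Step 2: an entire correction.} Set $\tau=12/L^2$ and
\[
\psi_0=2(1-2\tau)U+\tau\eta^2,\qquad \psi=\psi_0-6\log(L^2+|z|^2).
\]
The Laplacian of $6\log(L^2+|z|^2)$ is at most $24/L^2=2\tau$, so $\psi$ is subharmonic. Also $\psi_0\le(1-\tau)\eta^2$, with equality for $|z|\ge L_0$.

Choose a smooth $\chi:\C\to[0,1]$ with $\chi=1$ for $|z|\le L_0+1$, $\chi=0$ for $|z|\ge L_0+2$, and $|\bar\partial\chi|\le1$. On its support, $\tau\eta^2\le12$. Apply \eqref{eq:horm} to $X=\mathcal E_0\bar\partial\chi$. By \eqref{eq:E0}, the solution satisfies
\begin{equation}\label{eq:W}
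\int_\C|W|^2e^{-\psi_0}(1+|z|^2)^4\le CL^{14}e^{-L}.
\end{equation}
The function $\mathcal E=\chi\mathcal E_0-W$ satisfies $\bar\partial\mathcal E=0$, so it is entire. By \eqref{eq:E0} and \eqref{eq:W},
\[
\int_\C|\mathcal E|^2e^{-(1-\tau)\eta^2}(1+|z|^2)^4\le CL^{14}e^{-L}.
\]
Fix $z_0$ with imaginary part $\eta_0$. The function $|\mathcal E|^2e^{-(1-\tau)(2\eta_0\eta-\eta_0^2)}$ is the squared modulus of an entire function. On the unit disc about $z_0$, the quantity $2\eta_0\eta-\eta_0^2$ differs from $\eta^2$ by at most $1$. The submean inequality on that disc therefore gives
\begin{equation}\label{eq:E}
|\mathcal E(z_0)|\le CL^7e^{-L/2}(1+|z_0|)^{-4}e^{(1-\tau)\eta_0^2/2}.
\end{equation}

\emph{Step 3: the corrected profile.} Define
\[
\rho_1(u)=\re\int_\R\mathcal E(u+i\eta)\varphi(\eta)\,d\eta,\qquad \rho=\rho_0+\rho_1 .
\]
By \eqref{eq:E}, $\rho_1$ is continuous and, for large $L$,
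\[
|\rho_1(u)|\le CL^8e^{-L/2}(1+|u|)^{-4}\le\rho_0(u)/L .
\]
So $\rho$ is a profile bounded by $2$. It is $L$-feasible, because its normalized second moment is at most
\[
\frac{1+1/L}{1-1/L}\Big(\frac{\ell^2}3+O(\ell)\Big)=\frac{L^2}3-\frac23L^{3/2}+O(L).
\]
For real $\xi$, the mean value property on circles gives
\[
(\rho_1*\varphi)(\xi)=\re\iint\mathcal E(\xi+x+i\eta)\varphi(x)\varphi(\eta)\,dx\,d\eta=\re\mathcal E(\xi),
\]
where the integral converges absolutely by \eqref{eq:E}. On the disc $|z|<L_0+1$, the function $W=\mathcal E_0-\mathcal E$ is holomorphic. At real points of this disc,
\begin{equation}\label{eq:m}
m_\rho=1-\mathcal E_0+\re\mathcal E=1-\re W .
\end{equation}

\emph{Step 4: the size of $W$ on $[-R,R]$.} Let $\Lambda(z)=\log|z/R+\sqrt{z^2/R^2-1}|\ge0$ be the Green function of the complement of $[-R,R]$. On the ellipse $\Lambda=1$ we have $|\eta|\le R\sinh1$, so $U\le R^2$ there. By the maximum principle, $U+T\le(T+R^2)\Lambda$ inside the ellipse.

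Within distance $RL^{-4}$ of $[-R,R]$ we have $\Lambda\le CL^{-2}$. Since $T=O(L^2\log L)$, it follows that $\psi_0\le-2T+O(\log L)$ in this neighborhood. Now use \eqref{eq:W} and Cauchy's estimates on discs of radius $RL^{-4}\ge R_0L^{-4}$. They give $|W'|\le e^{-T+O(\log L)}$ on $[-R,R]$. On this interval $m_\rho\ge\frac12\rho_0*\varphi\ge\frac14$. By \eqref{eq:m}, $d(\rho,R)\le e^{-T+O(\log L)}$, and \eqref{eq:stable} completes the proof.
\end{proof}

When $R$ exceeds $L$, the exponent vanishes and a finer statement holds. For $\kappa>0$ and $0<s\le\infty$, let
\[
\mu(\kappa,s)=\int_0^sx^2e^{-\kappa x}dx\Big/\int_0^se^{-\kappa x}dx .
\]
This function is continuous, and it decreases strictly in $\kappa$ from $s^2/3$ to $0$. For $s>1$, let $\kappa(s)$ be the unique solution of $\mu(\kappa,s)=1/3$. In particular, $\kappa(\infty)=\sqrt6$.

\begin{lemma}\label{lem:super}
If $L\to\infty$ and $R/L\to s\in(1,\infty]$, then $Lg(L,R)\to\kappa(s)$. There are $L$-feasible profiles $\rho\le1$ with $Ld(\rho,R)\to\kappa(s)$.
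\end{lemma}

\begin{proof}
Fix $0<\kappa<\kappa(s)$, and suppose that an $L$-feasible probability measure $\nu$ has $d(\nu,R)\le\kappa/L$. Then $(m_\nu(\xi)+m_\nu(-\xi))e^{\kappa\xi/L}$ is nondecreasing on $[0,R)$. By Chebyshev's association inequality, the second moment of $m_\nu$ conditioned on $[-R,R]$ is at least $L^2\mu(\kappa,R/L)$. Mass outside $[-R,R]$ can only increase the second moment. So $L^2/3+1\ge L^2\mu(\kappa,R/L)$, which fails for large $L$.

Next fix $\kappa>\kappa(s)$ and take
\[
\rho(u)=\exp\big\{-\kappa|u|/L-(|u|-R-\sqrt L)_+\big\}.
\]
By dominated convergence, its normalized second moment divided by $L^2$ tends to $\mu(\kappa,s)<1/3$. The ratio $m_\rho'(\xi)/m_\rho(\xi)$ is the posterior mean of $\rho'/\rho$. For $|\xi|\le R$, its absolute value is thus at most $\kappa/L$ plus the posterior probability of $|u-\xi|>\sqrt L$. Since $\log\rho$ is $2$-Lipschitz for large $L$, that probability is at most
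\[
\int_{|x|>\sqrt L}e^{2|x|}\varphi(x)\,dx\Big/\int_\R e^{-2|x|}\varphi(x)\,dx=o(1/L).
\]
Letting $\kappa$ decrease to $\kappa(s)$ sufficiently slowly proves the lemma.
\end{proof}

\subsection{The optimal correspondence}

\begin{thm}
Fix distinct inputs $\bm x_1,\dots,\bm x_N$ and constants $\gamma,\sigma^2,R_0>0$. For all sufficiently small $\epsilon$ and every $R\in[R_0,\infty]$, there is a Bayesian $\rho$-LS-SVR with proper prior $\Pi_\rho\in\mathcal P_\epsilon$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $\bm y\in\R^N$, the MAP estimate is unique and equals $\bm\theta_\LS$, and $\E[\bm\alpha\mid\bm y]=\bm\alpha_\LS$.
\item[(ii)] As $\epsilon\to0$, uniformly in $R$, both $\Delta(\Pi_\rho,R)$ and the optimal gap $\Delta^\star(\epsilon,R)$ are
\[
\exp\Big\{-\frac{3N}{\sigma^2\epsilon}\Big[J\big(R\sqrt{\epsilon/3}\big)+o(1)\Big]\Big\},
\]
where $J$ is given by \eqref{eq:J} and is positive exactly on $(0,1)$.
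\item[(iii)] If $R\sqrt{\epsilon/3}\to s\in(1,\infty]$, then $\rho$ can be chosen so that both quantities are
\[
(1+o(1))\,\kappa(s)\,\frac{\sigma^2}N\sqrt{\frac\epsilon3}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) holds for every profile, by Lemmas~\ref{lem:map} and~\ref{lem:red}(a). Put $L=\sqrt{3/(v\epsilon)}$ and $\tilde R=R/\sqrt v$, so that $\tilde R/L=R\sqrt{\epsilon/3}$. If $\tilde\rho$ is an $L$-feasible profile and $\rho(u)=\tilde\rho(u/\sqrt v)$, then $\Pi_\rho\in\mathcal P_\epsilon$. Lemma~\ref{lem:red} gives
\[
\sqrt v\,g(L,\tilde R)\le\Delta^\star(\epsilon,R)\le\Delta(\Pi_\rho,R)=\sqrt v\,d(\tilde\rho,\tilde R).
\]
Part (ii) follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper}. Part (iii) follows from Lemma~\ref{lem:super} and $\sqrt v/L=v\sqrt{\epsilon/3}$.
\end{proof}

Inserting \eqref{eq:Jsmall} in (ii), and $\kappa(\infty)=\sqrt6$ in (iii), gives the two extreme cases.

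\begin{corol}
As $\epsilon\to0$, for fixed $0<R<\infty$,
\[
\Delta^\star(\epsilon,R)=\Big(\frac{(e+o(1))R^2\epsilon}{12}\Big)^{3N/(4\sigma^2\epsilon)},
\qquad
\Delta^\star(\epsilon,\infty)=(1+o(1))\frac{\sigma^2}N\sqrt{2\epsilon}.
\]
Each rate is attained by proper Bayesian RBF networks whose MAP predictions equal those of LS-SVR at every input and for all responses.
\end{corol}

\section{Discussion and Limitations}\label{sec:disc}

The theorem separates two senses in which LS-SVR can be Bayesian. It is exactly a posterior mode under a proper prior. It is not exactly a posterior mean under any prior with finite second moments, since such a prior lies in $\mathcal P_\epsilon$ for all small $\epsilon$ and $\Delta^\star>0$. Exactness of the mode requires leaving the Gaussian family. By Lemma~\ref{lem:map}, the density must be a positive constant on the line $\bm\alpha=0$, whereas a log-concave probability density vanishes at infinity.

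We placed the moment constraint on the level $u$, while $\epsilon$ refers to the bias in \cite{source}. The theorem is unchanged if $\mathcal P_\epsilon$ is defined by $\E b^2\le1/\epsilon$ and $\E\|\bm\alpha\|^2\le C_1$, for a sufficiently large fixed $C_1$. Indeed, our profiles are bounded by $2$, so our priors satisfy the second condition. Under that condition $(\E b^2)^{1/2}$ and $(\E u^2)^{1/2}$ differ by $O(1)$. This changes $L$ by $O(1)$, which is absorbed by \eqref{eq:stable} and Lemma~\ref{lem:super}.

The proofs use the kernel only through the positive definiteness of $\Omega$, so they cover every strictly positive definite kernel. The inputs must be distinct for (i) to hold. If $\bm x_1=\bm x_2$, then under a prior free of $\bm y$ the posterior depends on $y_1,y_2$ only through their sum, while \eqref{eq:ls} gives $\alpha_1-\alpha_2=\gamma(y_1-y_2)$.

Some limitations remain. The noise variance is taken as known, and MAP refers to densities with respect to Lebesgue measure on $(b,\bm\alpha)$, as in \cite{source}. The profile of Lemma~\ref{lem:upper} depends on $R$ and is not given in closed form. The gap is a supremum over all responses with $|\bar y|\le R$, and the lower bound uses the freedom to choose the centered responses. Finally, when $R\sqrt{\epsilon/3}\to1$ we determine only that the exponent is zero.

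\section{Illustrative examples}

We compare the optimal rate with two natural choices for which the gap can be computed directly.

\subsection{A Gaussian level}

The profile $\rho(u)=e^{-\epsilon u^2/2}$ gives the prior density
\[
p(\bm\theta)\propto\exp\Big\{-\frac{\bm\beta^\top\Omega\bm\beta}{2\gamma\sigma^2}-\frac12e^{\epsilon u^2}(\one^\top\bm\alpha)^2\Big\}.
\]
Its MAP estimate is $\bm\theta_\LS$ for every $\epsilon>0$. Since $\E[u\mid\bm y]=\bar y/(1+v\epsilon)$, its posterior mean gap is $Rv\epsilon/(1+v\epsilon)$.

No jointly Gaussian prior in $\mathcal P_\epsilon$ has a smaller gap. For such a prior, the conditional law in the proof of Lemma~\ref{lem:red}(b) is Gaussian with variance at most $1/\epsilon$. So $\E[u\mid\bm y]$ is affine in $\bar y$ with slope at most $1/(1+v\epsilon)$. The order $\epsilon$ is therefore the best that proper Gaussian priors can achieve.

\subsection{A uniform level}

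If $\nu$ is uniform on $[-L,L]$, then $m_\nu'(\xi)$ is proportional to $\varphi(\xi+L)-\varphi(\xi-L)$. Hence $\log d(\nu,sL)=-L^2(1-s)^2/2+O(1)$ for fixed $s\in(0,1)$. Table~\ref{tab:J} compares this exponent with the optimal one. As $s\to0$, the uniform exponent stays below $1/2$, while $J(s)\to\infty$. The optimal profile of Lemma~\ref{lem:upper} is itself nearly uniform, so the gain comes from the small correction $\rho_1$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$h$ & $s=P/Q$ & uniform: $(1-s)^2/2$ & optimal: $J(s)$\\
\hline
1 & 0.595 & 0.082 & 0.202\\
2 & 0.261 & 0.273 & 0.707\\
3 & 0.099 & 0.406 & 1.239\\
\hline
\end{tabular}
\caption{Exponents of the posterior mean gap, evaluated from \eqref{eq:J}.}
\label{tab:J}
\end{table}

\section{Conclusion}

LS-SVR is exactly the MAP estimate of a Bayesian RBF network whose prior is proper and does not depend on the responses. The same network can be chosen so that its posterior mean approaches LS-SVR at the best rate available to any prior with the same second moment bound. That rate is superexponential in $1/\epsilon$ when the mean response is bounded, and it changes from exponential to order $\sqrt\epsilon$ as the range of the mean response crosses $\sqrt{3/\epsilon}$. The behavior at this threshold, and the effect of placing priors on $\gamma$ and $\sigma^2$, are left open.

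\end{document}
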